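# On the randomized oracle complexity of smooth strongly convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drori and Taylor determined the smallest distance $E_N$ to the minimizer that a deterministic first-order method can guarantee after $N$ oracle calls on smooth strongly convex functions in dimension $2N+1$. We extend their bound to randomized methods and remove the relation between $N$ and the dimension $d$. Once $N$ and $d$ exceed fixed constants, the randomized minimax error lies between $E_N\exp(-CN\log^2 d/d)$ and $E_N\exp(-cN/d)$, where all constants depend only on the condition number. Thus $E_N$ remains asymptotically exact for randomized methods when $d\gg N\log^2N$, and this requirement is optimal up to the logarithmic factor. The upper bound is attained by a momentum method with Gaussian perturbations.

**Keywords:** Strongly convex functions, oracle complexity, randomized methods, optimal methods.

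## 1 Introduction

We consider the minimization of a $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient, where $0<\mu<L$. Let $\mathcal F_R(\mathbb R^d)$ be the set of such functions whose minimizer $x_*$ is within Euclidean distance $R$ of the starting point, which we place at the origin. Throughout,
$$q=\mu/L,\qquad s=\sqrt q,\qquad \rho=1-s .$$

The Triple Momentum Method [14] approaches $x_*$ at the linear rate $\rho$. The Information-Theoretic Exact Method (ITEM) [12] has the same rate, and after $N$ gradient evaluations its error is at most
$$E_N:=\frac{R}{\sqrt{1+qA_N}},\qquad A_0=0,\quad A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2}. \tag{1}$$

Limits on such guarantees are studied in the model of Nemirovsky and Yudin [9], where a method learns about $f$ only by requesting pairs $(f(x),\nabla f(x))$. A deterministic method chooses its queries and its output as Borel functions of the earlier answers. A randomized method may also use a random seed independent of $f$. The *randomized minimax error* is
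$$\mathscr X^{\rm ran}_d(N):=\inf_{A}\ \sup_{f\in\mathcal F_R(\mathbb R^d)}\big(\mathbb E\|A(f)-x_*\|^2\big)^{1/2},$$
where $A$ ranges over the randomized methods that make at most $N$ calls and $A(f)$ is the output.

Drori and Taylor [5, Corollary 4] proved that the deterministic minimax error in dimension $2N+1$ is exactly $E_N$; see [12, Section 2.3] for the form (1). Exact values have since been found for function-value suboptimality by Drori [4], and for the distance under a bound on the initial gradient by Vernimmen et al. [15]. These results also concern deterministic methods in a dimension that grows with $N$.

Less precise information is available for randomized methods. The classical approach applies a random rotation to a robust zero-chain function [3, 6, 17] and gives the order of the complexity in high dimension. Obozov and Gasnikov [11] recently obtained that order in every dimension. A constant factor in the number of calls, however, corresponds to a factor exponential in $N$ in the error. These results therefore do not determine whether the bound $E_N$, or even the rate $\rho$, survives randomization.

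### 1.1 Contribution

We prove that there are positive constants $c,C,N_0,d_0$, depending only on $q$, such that
$$E_N\exp\Big(-\frac{CN\log^2d}{d}\Big)\ \le\ \mathscr X^{\rm ran}_d(N)\ \le\ E_N\exp\Big(-\frac{cN}{d}\Big)\qquad(N\ge N_0,\ d\ge d_0). \tag{2}$$

1. The lower bound (Theorem 2) holds with probability $1-d^{-2}$ and allows $N$ to be arbitrarily large compared with $d$. It extends the bound of [5], with its leading constant, to all randomized methods in a dimension nearly linear in $N$.
2. The upper bound (Theorem 3) is attained in every dimension by an explicit method that stores a constant number of vectors. In dimension $2N+1$, its root-mean-square error is smaller than the deterministic minimax error by a constant factor.
3. Together, the bounds determine up to a logarithmic factor both the dimension needed for $E_N$ to be valid and the gap between $\rho$ and the optimal randomized rate in a fixed dimension (Corollary 1).

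## 2 Preliminaries

We scale $f$ so that $L=1$. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$.

### 2.1 Smooth strongly convex functions

Given a convex function $\psi:\mathbb R^d\to\mathbb R$, let
$$f_\psi(x):=\frac q2\|x\|^2+\frac1{1-q}\min_y\Big\{\psi(y)+\frac12\|y-(1-q)x\|^2\Big\}. \tag{3}$$
The minimum is attained at $p=\operatorname{prox}_\psi((1-q)x)$. By the standard properties of the Moreau envelope, $f_\psi$ is $q$-strongly convex, and its gradient $\nabla f_\psi(x)=x-p$ is $1$-Lipschitz. We use two immediate consequences.

* **(P1)** A point $x$ minimizes $f_\psi$ if and only if $-qx\in\partial\psi(x)$.
* **(P2)** If $\psi'\ge\psi$ is convex and $\psi'(p)=\psi(p)$, then $f_{\psi'}$ and $f_\psi$ have the same value and gradient at $x$.

Now let $f$ be any function in the class, and set
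$$p(x):=x-\nabla f(x),\qquad w(x):=x-\nabla f(x)/q .$$
These maps are $1$-Lipschitz and $(1/q)$-Lipschitz, respectively, and $p(x)-qw(x)=(1-q)x$. The interpolation inequality [13, Theorem 4] states that
$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle-\tfrac12\|\nabla f(x)-\nabla f(y)\|^2-\tfrac{q}{2(1-q)}\|p(x)-p(y)\|^2\ge0 .$$
Let $D(x,y)$ be the left-hand side multiplied by $(1-q)/q$. With $\phi:=\frac{1-q}{q}(f-\frac12\|\nabla f\|^2)-\frac12\|p\|^2$, expanding gives
$$D(x,y)=\phi(x)-\phi(y)+\langle w(y),p(x)-p(y)\rangle\ge0, \tag{4}$$
and consequently
$$D(x,z)=D(x,y)+D(y,z)+\langle w(z)-w(y),\,p(x)-p(y)\rangle. \tag{5}$$
Taking $z=x$ shows that $D(x,y)\le\|x-y\|^2/q$.

### 2.2 The coefficients of ITEM

Both bounds use the following parametrization of (1), which is verified in Appendix A.

**Lemma 1.** *Let $t_k:=\sqrt{q+1/A_{k+1}}$ and $\omega(t):=1+q-2t$. The sequence $t_k$ decreases strictly from $t_0=(1+q)/2$ to the limit $s$, and*
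$$A_k=\omega(t_k)A_{k+1},\qquad 1+qA_{k+1}=t_k^2A_{k+1},\qquad 1+qA_k=(t_k-q)^2A_{k+1}. \tag{6}$$
*In particular, $E_{k+1}/E_k=1-q/t_k\ge\rho$.*

## 3 A family of random chain functions

Our hard instance is $f_\psi$, where $\psi$ is a maximum of pieces that a method should discover one at a time. The affine parts of the pieces are those of [5], with a small margin added.

A query displaced by a vector $y$ has an inner product of order $\|y\|/\sqrt d$ with each future random direction, and this may expose a later piece. Covering such fluctuations by the margin alone would cost order $d^{-1/2}$ per piece. We instead add to each piece a small multiple of the length of a random projection of $y$. These terms decrease geometrically along the chain, so a displacement favors the current piece over the later ones. The margin then only has to cover the square of their slope. Barrier terms that restrict the informative queries appear, in other forms, in lower bounds for parallel [2] and memory-limited [8] optimization.

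### 3.1 The construction

In Sections 3 and 4, $d$ exceeds a sufficiently large constant $d_0(q)$. Set
$$\begin{gathered}
n=\Big\lceil\frac{16\log d}{\log(1/\rho)}\Big\rceil,\qquad Z=\rho^{-n/2}\ge d^8,\qquad m=\Big\lfloor\frac d{2n}\Big\rfloor-1,\qquad \kappa=\sqrt{m/d},\\
\theta=\sqrt{\frac{32\log d}{d}},\qquad \tau=\frac{20\,\theta}{q\kappa},\qquad \epsilon=\frac{2\tau^2}{\rho}.
\end{gathered} \tag{7}$$
Then $1/d\le\epsilon\lesssim\log^2d/d$. For large $d$ we also have $\theta\le\tau\le1$, $\theta\le s\kappa/16$ and $\epsilon\le(1-q)/8$.

**Scalars.** Fix $J\ge1$. Define positive numbers $\gamma_k,\delta_k$, $0\le k\le J$, by $\gamma_k=t_k\delta_k$ for $k<J$, $\gamma_J=q\delta_J$, and
$$\gamma_{k+1}\delta_{k+1}=\beta_k(\delta_k-\gamma_k-2\epsilon\delta_k),\qquad\beta_k:=\gamma_k-q\delta_k,\qquad \sum_{k=0}^J\delta_k^2=\frac{R^2}{1+1/d}. \tag{8}$$
For $\epsilon=0$, the recursion is the equality case of the condition in [5, Theorem 4]. The next lemma is proved in Appendix A.

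**Lemma 2.** *We have $q\delta_k\le\gamma_k\le\delta_k$ for $k\le J$, and $\gamma_{k+1}\le\rho\gamma_k\le\beta_k\le\gamma_k$ for $k<J$. Moreover, $\delta_J\ge e^{-C\epsilon J}E_J$.*

**Random levels.** Levels $k=0,\dots,J$ are drawn in order. Level $k$ consists of a unit vector $e_k$ and a matrix $G_k$ of rank at most $m$. It occupies the subspace $F_k:=\mathbb Re_k+\operatorname{range}(G_k^\top)$. Let
$$V_{k,i}:=F_{k-i}+\dots+F_{k-1},$$
where $F_j=\{0\}$ for $j<0$ and $V_{k,i}=\{0\}$ for $i\le0$.

The space occupied by old levels has to be reused. We release it gradually through the norms
$$\|y\|_k^2:=s\sum_{i=-\infty}^{n}\rho^{\,n-i}\operatorname{dist}(y,V_{k,i})^2 .$$
Write $\|y\|_k=\|S_ky\|$ with $S_k$ symmetric positive definite. This matrix depends only on the levels before $k$. The weights in the sum add up to one, and $V_{k+1,i}\supseteq V_{k,i-1}$. Therefore
$$\frac{\|y\|}{Z}\le\|y\|_k\le\|y\|,\qquad \|y\|_{k+1}\le\rho^{-1/2}\|y\|_k,\qquad \|y\|_k\le\frac{\rho^{-i/2}}{Z}\|y\|\quad\text{for }y\in V_{k,i}. \tag{9}$$

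The norms $\|\cdot\|_k$ and $\|\cdot\|$ agree on $V_{k,n}^\perp$, whose dimension is at least $d-n(m+1)\ge d/2$. A uniform unit vector $u$ thus satisfies $\mathbb E\|S_ku\|^2\ge1/2$. Since $\|S_ku\|\le1$, it follows that $\Pr(\|S_ku\|\ge1/2)\ge1/3$.

> **The hard instance.** Given the earlier levels, draw a uniform unit vector $u_k$ conditioned on $\|S_ku_k\|\ge1/2$. Independently, draw the orthogonal projector $\Pi_k$ onto a uniform $m$-dimensional subspace. Set $z_0=0$ and
> $$e_k:=\frac{S_ku_k}{\|S_ku_k\|},\qquad G_k:=\Pi_kS_k(I-e_ke_k^\top),\qquad z_{k+1}:=z_k+\delta_ke_k .$$
> Write $y^{[k]}:=\langle e_k,y-z_k\rangle$. Define affine functions by $\ell_0(y):=-\gamma_0y^{[0]}$ and
> $$\ell_k(y)-\ell_{k+1}(y)=\beta_k\big(\gamma_k+\epsilon\delta_k-y^{[k]}\big)+\gamma_{k+1}y^{[k+1]}. \tag{10}$$
> Finally, let
> $$h_k(y):=\ell_k(y)+\tau\gamma_k\|G_k(y-z_k)\|,\qquad\psi_k:=\max_{j\le k}h_j,\qquad f_k:=f_{\psi_k}.$$
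> The instance is $f_J$.

Induction on (10) gives $\nabla\ell_k=-qz_k-\gamma_ke_k$. Every realization satisfies
$$\|G_k\|\le1,\qquad G_ke_k=0,\qquad|\langle e_k,y\rangle|\le2\|y\|_k,\qquad\|G_ky\|\le3\|y\|_k. \tag{11}$$

### 3.2 Properties of the construction

We first check that the instance always belongs to the problem class.

**Lemma 3.** *For $j<k\le J$ and $y\in\{z_k,z_{k+1}\}$, we have $h_j(y)\le\ell_k(y)-c\epsilon\gamma_j^2$. Furthermore, $f_J\in\mathcal F_R(\mathbb R^d)$, and its minimizer is $x_*=z_{J+1}$.*

*Proof.* For $l>j$ we have $F_j\subseteq V_{l,l-j}$. By (9) and (11), the projection of $e_l$ onto $F_j$ has length at most $2\rho^{-(l-j)/2}/Z$. Since $\delta_l\lesssim\rho^{\,l-j}\gamma_j$, summing over $l$ gives
$$\big|z_k^{[j]}-\delta_j\big|+\|G_j(z_k-z_j)\|\lesssim\gamma_j/Z\qquad(j<k\le J+1). \tag{12}$$
By (8), the right-hand side of (10) at index $l$ equals
$$-\epsilon\beta_l\delta_l-\beta_l\big(y^{[l]}-\delta_l\big)+\gamma_{l+1}\big(y^{[l+1]}-\delta_{l+1}\big).$$
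Let $y\in\{z_k,z_{k+1}\}$, so that $y^{[k]}\le\delta_k$. For every $l<k$, (12) then yields
$$\ell_l(y)-\ell_{l+1}(y)\le-(\rho\epsilon-C/Z)\gamma_l^2,\qquad h_l(y)\le\ell_l(y)+C\gamma_l^2/Z .$$
Since $\epsilon\ge1/d$ and $Z\ge d^8$, the first claim follows by summation.

For $x_*=z_{J+1}$ we obtain $\psi_J(x_*)=h_J(x_*)=\ell_J(x_*)$. As $\psi_J\ge\ell_J$ and $\nabla\ell_J=-qx_*$, property (P1) shows that $x_*$ is the minimizer. Finally, by (12) and (8),
$$\|x_*\|^2=\sum_j\delta_j^2+2\sum_j\delta_j\big(x_*^{[j]}-\delta_j\big)\le(1+C/Z)\sum_j\delta_j^2\le R^2.\qquad\square$$

**Definition 1.** Level $k$ is *typical for* a vector $y$ if
$$|\langle e_k,y\rangle|\le\theta\|y\|_k\qquad\text{and}\qquad(1-s/8)\,\kappa\|y\|_k\le\|G_ky\|\le(1+s/8)\,\kappa\|y\|_k .$$

**Lemma 4.** *If $y$ is determined by the levels before $k$, then level $k$ is typical for $y$ with probability at least $1-7d^{-4}$.*

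*Proof.* Condition on the earlier levels. We use two standard estimates. For a fixed unit vector $b$, a uniform unit vector $u$, a uniform rank-$m$ projector $\Pi$ and $0<t<1$,
$$\Pr(|\langle u,b\rangle|>t)\le2e^{-dt^2/2},\qquad\Pr\big(\big|\|\Pi b\|-\kappa\big|>t\kappa\big)\le2e^{-ct^2m};$$
see [1, Lemma 2.2] and [16, Lemma 5.3.2].

We have $|\langle e_k,y\rangle|\le2|\langle u_k,S_ky\rangle|$, and the conditioning of $u_k$ multiplies probabilities by at most $3$. The first requirement therefore fails with probability at most $6e^{-d\theta^2/8}=6d^{-4}$. When it holds,
$$\|G_ky-\Pi_kS_ky\|\le\theta\|y\|_k\le(s/16)\kappa\|y\|_k .$$
The second estimate with $t=s/16$ now gives the second requirement, except with probability $2e^{-cm}\le d^{-4}$. $\square$

The proximal point of $\psi_k$ depends on level $k$, so Lemma 4 cannot be applied to it directly. We compare it with a point known one level earlier. Let
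$$\tilde h_k(y):=\ell_k(y)+\gamma_ky^{[k]},\qquad\tilde\psi_k:=\max\{h_0,\dots,h_{k-1},\tilde h_k\},\qquad v_k(x):=\operatorname{prox}_{\tilde\psi_k}((1-q)x)-z_k .$$
By (10), the affine function $\tilde h_k$ has gradient $-qz_k$ and depends only on the levels before $k$. The map $v_k$ therefore depends only on those levels as well.

**Lemma 5.** *Let $k<J$, $x\in\mathbb R^d$, $p=\operatorname{prox}_{\psi_k}((1-q)x)$ and $v=v_k(x)$. There are $\alpha\in[0,1]$ and vectors $b,o$ such that*
$$p=z_k+v+\alpha\gamma_k(e_k-\tau G_k^\top b)+o,\qquad\|b\|\le1,\qquad\|o\|_k\lesssim\frac{\gamma_k+\|v\|_k}{d}. \tag{13}$$

*Proof.* Put $\tilde p=z_k+v$. Every subgradient of $h_j$ has the form $-qz_j-\gamma_j(e_j-\tau G_j^\top b)$ with $\|b\|\le1$. For $j<k$, it lies in $-qz_k+V_{k,k-j}$.

The vectors $(1-q)x-p$ and $(1-q)x-\tilde p$ are convex combinations of subgradients of the pieces active in $\psi_k(p)$ and $\tilde\psi_k(\tilde p)$, respectively. Subtracting them gives the decomposition in (13) with $o\in V_{k,i}$, where $k-i$ is the smallest index active in either maximum. It remains to bound $o$.

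By (11), $|\psi_k(y)-\tilde\psi_k(y)|\le|h_k(y)-\tilde h_k(y)|\le5\gamma_k\|y-z_k\|_k$. Strong convexity of the two proximal problems gives
$$\|p-\tilde p\|^2\le(\psi_k-\tilde\psi_k)(\tilde p)-(\psi_k-\tilde\psi_k)(p)\le5\gamma_k\big(2\|v\|_k+\|p-\tilde p\|\big).$$
Hence
$$\|p-\tilde p\|+\|o\|\lesssim\gamma_k+\sqrt{\gamma_k\|v\|_k}.$$
This proves the claim when $\|v\|_k\ge d^2\gamma_k$.

Suppose now that $\|v\|_k<d^2\gamma_k$. We may assume $i\ge1$, since otherwise $o=0$. Then $\|o\|\lesssim d\gamma_k$, and by (9) both $p$ and $\tilde p$ are within distance $CZd^2\gamma_k$ of $z_k$.

Let $j=k-i$. The functions $h_j-h_k$ and $h_j-\tilde h_k$ are $C\gamma_j$-Lipschitz, and by Lemma 3 they are at most $-c\epsilon\gamma_j^2$ at $z_k$. Since $j$ is active, either the first is nonnegative at $p$ or the second is nonnegative at $\tilde p$. Thus $\epsilon\gamma_j\lesssim Zd^2\gamma_k$, and so $\rho^{-i}\le\gamma_j/\gamma_k\lesssim Zd^3$. The last inequality of (9) now gives
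$$\|o\|_k\lesssim Z^{-1/2}d^{5/2}\gamma_k\le\gamma_k/d.\qquad\square$$

The main result of this section plays the role of the zero-chain property.

**Theorem 1.** *Let $k<J$ and $x\in\mathbb R^d$. If the levels $k,\dots,\min\{k+n,J\}$ are all typical for $v_k(x)$, then $f_J$ and $f_k$ have the same value and gradient at $x$.*

*Proof.* Take $p,v,o$ as in Lemma 5, and put $\nu=\|v\|_k$ and $\Delta=(\gamma_k+\nu)/d$. By (P2), it suffices to show that $h_l(p)\le h_k(p)$ for every $l>k$.

At level $k$, typicality together with (11) and (13) gives
$$p^{[k]}\le\gamma_k+\theta\nu+C\Delta,\qquad\|G_k(p-z_k)\|\ge(1-s/8)\kappa\nu-\tau\gamma_k-C\Delta .$$

Consider a level $j=k+i$ with $i\ge1$. The vector $p-z_j-v-o$ belongs to $V_{j,i}$ and has length at most $C\gamma_k$. By (9),
$$\|p-z_j-v\|_j\lesssim\rho^{-i/2}\Delta,\qquad\|v\|_j\le\rho^{-i/2}\nu .$$
Recall that $\gamma_j\le\rho^i\gamma_k$. For $i\le n$, typicality and (11) give
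$$\gamma_j|p^{[j]}|\le\rho^{i/2}\gamma_k(\theta\nu+C\Delta),\qquad\gamma_j\|G_j(p-z_j)\|\le\rho^{i/2}\gamma_k\big((1+s/8)\kappa\nu+C\Delta\big).$$
For $i>n$, (11) bounds both quantities by $C\rho^{i/2}\gamma_k(\nu+\Delta)$. The sum of these bounds over $i>n$ is at most $C\gamma_k\Delta$, because $\rho^{n/2}\le1/d$.

Now sum (10) from $k$ to $l-1$. Using $\beta_j\le\gamma_j$ and $1+2\sum_{i\ge1}\rho^{i/2}\le4/s$, we get
$$\begin{aligned}
h_k(p)-h_l(p)&\ge\beta_k\big(\gamma_k+\epsilon\delta_k-p^{[k]}\big)-2\sum_{j>k}\gamma_j|p^{[j]}|+\tau\gamma_k\|G_k(p-z_k)\|-\tau\gamma_l\|G_l(p-z_l)\|\\
&\ge\epsilon\beta_k\delta_k-\tau^2\gamma_k^2+\gamma_k\nu\Big[\tau\kappa\Big(1-\frac s8-\sqrt\rho\,\big(1+\frac s8\big)\Big)-\frac{4\theta}s\Big]-C\gamma_k\Delta .
\end{aligned}$$
Since $\sqrt\rho\le1-s/2$, the square bracket is at least $s\tau\kappa/4-4\theta/s=\theta/s$. Also, $\epsilon\beta_k\delta_k\ge2\tau^2\gamma_k^2$ by (7) and Lemma 2. Therefore
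$$h_k(p)-h_l(p)\ge\gamma_k^2(\tau^2-C/d)+\gamma_k\nu(\theta-C/d).$$
Both terms are nonnegative for large $d$. $\square$

## 4 Lower complexity bounds for randomized methods

When $N$ is large compared with $d$, we cannot exclude atypical levels by a union bound. The next proof shows that each of them costs only a few links of the chain.

**Theorem 2.** *There are $C,d_0$, depending only on $q$, with the following property. For all $d\ge d_0$ and $N\ge1$, there is a distribution on $\mathcal F_R(\mathbb R^d)$ under which every randomized method $A$ making at most $N$ calls satisfies*
$$\Pr\Big(\|A(f)-x_*\|\ge E_N\,e^{-CN\log^2d/d}\Big)\ge1-d^{-2}.$$
*Consequently, after increasing $C$, we have $\mathscr X_d^{\rm ran}(N)\ge E_Ne^{-CN\log^2d/d}$.*

*Proof.* Take $f=f_J$ with $J=N+\lfloor N/d\rfloor$. By conditioning on the seed, we may assume that the method is deterministic. We let it continue with dummy queries after its output is determined.

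We simulate the method while drawing the levels, keeping a list of queries and answers that is initially empty. For $k=0,\dots,J$, do the following.

1. If $k<J$, let $x$ be the query that the method makes after the history in the list, and put $y_k=v_k(x)$. For $k=J$, put $y_J=0$.
2. Draw level $k$. If $k<J$, append $(x,f_k(x),\nabla f_k(x))$ to the list with the label $k$.
3. Call level $k$ *bad* if it is not typical for some $y_j$ with $\max\{0,k-n\}\le j\le k$. In that case, delete all entries whose labels are at least $k-n$.

Only final segments are deleted, so each listed query is the one the method makes after the entries preceding it. If the entry labeled $k$ survives to the end, none of the levels $k,\dots,\min\{k+n,J\}$ is bad. By Theorem 1, its answer is then correct for $f_J$. The final list is thus an initial segment of the true run on $f_J$.

Let $K$ be the number of bad levels. Each $y_j$ is determined by the levels before $j$, so Lemma 4 gives $\mathbb EK\le7(J+1)(n+1)d^{-4}$. The final list has at least $J-(n+1)K$ entries. If it has fewer than $N$, then $(n+1)K\ge J-N+1>N/d$. By Markov's inequality and $J+1\le3N$, this has probability at most $21(n+1)^2d^{-3}$.

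Let $\hat x$ be the output computed from the first $N$ entries of the list as it stands just before level $J$ is drawn. Put $\hat x=0$ if there are fewer entries. Whenever the final list has at least $N$ entries, $\hat x$ is the true output.

The vector $y=\hat x-z_J$ is determined by the levels before $J$. By Lemma 4, $|\langle e_J,y\rangle|\le\theta\|y\|$ except with probability $7d^{-4}$. When this inequality holds,
$$\|\hat x-x_*\|^2=\|y-\delta_Je_J\|^2\ge(1-\theta^2)\delta_J^2 .$$
The two failure probabilities add up to at most $d^{-2}$ for large $d$. Finally, Lemmas 1 and 2 give
$$\sqrt{1-\theta^2}\,\delta_J\ge\sqrt{1-\theta^2}\,e^{-C\epsilon J}\rho^{N/d}E_N\ge E_N\,e^{-CN\log^2d/d}.\qquad\square$$

## 5 A nearly matching upper bound

We modify ITEM by enlarging its steps slightly, adding a small momentum term, and perturbing its queries. The method has three parameters $0<\lambda\le\eta\le a\le1$, where $a$ is smaller than a suitable constant depending on $q$. Until their values are fixed in Appendix B, the constants $c,C$ do not depend on these parameters. We write $p_k=p(x_k)$, $w_k=w(x_k)$ and $D_{j,k}=D(x_j,x_k)$.

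> **Randomized ITEM.** Set $\hat t_0=t_0$, and $\hat t_k=t_k-\lambda$ for $k\ge1$. Let $x_{-1}=x_0=z_0$ be the starting point. For $k=1,2,\dots$, evaluate $\nabla f(x_{k-1})$ and compute
> $$\begin{aligned}
> z_k&=z_{k-1}+\frac q{\hat t_{k-1}}(w_{k-1}-z_{k-1}),\\
> \bar x_k&=\frac{\omega(\hat t_k)\,p_{k-1}+\eta(p_{k-1}-p_{k-2})+2(\hat t_k-q)z_k}{1-q},\\
> r_k&=\|p_{k-1}-z_k\|+\|p_{k-2}-z_k\|+\|w_{k-1}-z_k\|,\\
> x_k&=\bar x_k+\frac{a\,r_k}d\,\xi_k,
> \end{aligned} \tag{14}$$
> where the $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^d$. After $N$ calls, output $z_N$.

For $\lambda=\eta=a=0$ this is ITEM, whose analysis in [12] combines the inequalities $D_{k-1,k}\ge0$ and $D(x_*,x_k)\ge0$. Inequalities between nonconsecutive iterates are also standard in the analysis of momentum methods; see, e.g., [7]. Here we use $D_{k-1,k+1}$ with a *negative* weight, which requires an upper bound on that quantity. The perturbation supplies one, through Gaussian integration by parts as used in randomized smoothing [10].

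**Lemma 6.** *Let $k\ge1$, and let $\mathbb E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. Then*
$$\mathbb E_kD_{k-1,k+1}\lesssim\frac{d}{a^{3/2}}\,\mathbb E_k\big(D_{k-1,k}+D_{k,k+1}\big)+\sqrt a\,r_k^2 .$$

*Proof.* All expectations in this proof are conditional. Put $r=r_k$, $\sigma=ar/d$ and $S=\mathbb E(D_{k-1,k}+D_{k,k+1})$. If $r=0$, then $x_{k-1}=x_k=x_{k+1}=x_*$ and the claim is trivial. Assume $r>0$.

Since $(1-q)x_{k-1}=p_{k-1}-qw_{k-1}$, both $x_{k-1}$ and $\bar x_k$ are within $Cr$ of $z_k$. Given the past, $\bar x_{k+1}$ and $r_{k+1}$ are $C$-Lipschitz functions of $x_k$. At the argument $x_k=x_{k-1}$ they satisfy $\|\bar x_{k+1}-z_k\|+r_{k+1}\lesssim r$. Let $x^\circ$ be the value of $\bar x_{k+1}$ when $\xi_k=0$. It follows that
$$\|x^\circ-z_k\|\lesssim r,\qquad r_{k+1}\lesssim r+\sigma\|\xi_k\|,\qquad\mathbb E\|x_{k+1}-x^\circ\|^2\lesssim d\sigma^2 .$$
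Define
$$U=w_{k+1}-w_k,\qquad V=p_{k-1}-p_k,\qquad U_0=w(x^\circ)-w(\bar x_k),\qquad V_0=p_{k-1}-p(\bar x_k).$$
The vectors $U_0,V_0$ are determined by the past and have length at most $Cr$. Moreover,
$$\mathbb E\|U-U_0\|^2+\mathbb E\|V-V_0\|^2\lesssim d\sigma^2\le a^2r^2 .$$
Identity (5) therefore gives
$$\mathbb ED_{k-1,k+1}=S+\mathbb E\langle U,V\rangle\le S+\langle U_0,V_0\rangle+Car^2. \tag{15}$$

To bound $\langle U_0,V_0\rangle$, consider $X=\langle U_0,p_k\rangle$ and $Y=\langle V_0,w_k\rangle$. The matrix $H=\sigma^{-1}\mathbb E[\nabla f(x_k)\xi_k^\top]$ is the Hessian at $\bar x_k$ of the smooth function $x\mapsto\mathbb Ef(x+\sigma\xi_k)$, so it is symmetric. Hence
$$\begin{aligned}
\mathbb E[X\langle V_0,\xi_k\rangle]-q\,\mathbb E[Y\langle U_0,\xi_k\rangle]&=\sigma U_0^\top(I-H)V_0-\sigma V_0^\top(qI-H)U_0\\
&=(1-q)\sigma\langle U_0,V_0\rangle .
\end{aligned} \tag{16}$$

We next bound the fluctuations of $X$ and $Y$. Let $x'$ be an independent copy of $x_k$, with corresponding variables $X',Y'$. By (4) and (5),
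$$\begin{aligned}
0&\le D(x',x_{k+1})=D(x',x_k)+D_{k,k+1}+\langle U,p(x')-p_k\rangle,\\
0&\le D(x_{k-1},x')=D_{k-1,k}+D(x_k,x')+\langle V,w(x')-w_k\rangle .
\end{aligned}$$
Thus $X-X'$ and $Y-Y'$ are both bounded above by the nonnegative quantity
$$D_{k-1,k}+D_{k,k+1}+C\big(\|x'-x_k\|^2+\|U-U_0\|^2+\|V-V_0\|^2\big).$$
By symmetry,
$$\mathbb E|X-\mathbb EX|\le\mathbb E|X-X'|=2\,\mathbb E(X-X')_+\lesssim S+d\sigma^2 .$$
In addition, $X$ is a $C\sigma r$-Lipschitz function of $\xi_k$, so the Gaussian Poincaré inequality gives $\operatorname{Var}X\lesssim\sigma^2r^2$.

Let $g$ be any standard normal variable, possibly correlated with $X$. Using $|g|\le a^{-1/2}+a^{1/2}g^2$ and the Cauchy–Schwarz inequality,
$$|\mathbb E[Xg]|\le a^{-1/2}\,\mathbb E|X-\mathbb EX|+\sqrt{3a\operatorname{Var}X}\lesssim a^{-1/2}(S+d\sigma^2)+\sqrt a\,\sigma r .$$
The same estimates hold for $Y$. Substituting them in (16), with $\sigma=ar/d$, yields
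$$\langle U_0,V_0\rangle\lesssim a^{-3/2}d\,S+\sqrt a\,r^2 .$$
Together with (15), this proves the lemma. $\square$

The lemma permits a negative weight of order $1/d$, which leads to a gain of that order in each iteration.

**Theorem 3.** *There are positive constants $a,c_1,c_2,c,N_0$, depending only on $q$, such that method (14) with $\eta=c_2a^{3/2}/d$ and $\lambda=c_1\eta$ satisfies*
$$\big(\mathbb E\|z_N-x_*\|^2\big)^{1/2}\le E_N\,e^{-cN/d}$$
*for all $d\ge1$, $N\ge N_0$ and $f\in\mathcal F_R(\mathbb R^d)$.*

The proof is a weighted summation and is given in Appendix B. Theorems 2 and 3 establish (2), which has the following consequences.

**Corollary 1.** *Fix $q\in(0,1)$.*

1. *Let $N\to\infty$ and $d=d(N)$. The ratio $\mathscr X^{\rm ran}_d(N)/E_N$ tends to $1$ if $d/(N\log^2N)\to\infty$. Its upper limit is less than $1$ if $d=O(N)$, and it tends to $0$ if $d=o(N)$.*
2. *For each fixed $d\ge d_0$,*
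$$\rho-\frac{C\log^2d}d\le\liminf_{N\to\infty}\mathscr X^{\rm ran}_d(N)^{1/N}\le\limsup_{N\to\infty}\mathscr X^{\rm ran}_d(N)^{1/N}\le\rho-\frac cd .$$
*These bounds also hold when the error is measured by $(\mathbb E[f(A(f))-f(x_*)])^{1/2}$.*

*Proof.* Part 1 follows from (2), using Theorem 3 directly when $d<d_0$. For part 2, Lemma 1 gives $E_N^{1/N}\to\rho$. The last assertion follows from $\frac q2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac12\|x-x_*\|^2$. $\square$

## 6 Conclusion

For a fixed condition number, the best randomized method improves on the bound of Drori and Taylor by a relative amount between $c/d$ and $C\log^2d/d$ per oracle call. Their bound is therefore asymptotically valid for all methods in a dimension slightly larger than the one they used, and it fails for randomized methods in dimension $2N+1$ itself.

Several questions remain open. The exponents in (2) differ by a factor $\log^2d$. One logarithm comes from the number $n$ of levels that must be kept nearly orthogonal, and the other from the probability required in Lemma 4. We do not know whether either is necessary, and we have not optimized the dependence on $q$. For function values, Corollary 1 gives bounds on the rate but does not recover the exact constant found for deterministic methods in [4].

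## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (1), $A_1=4/(1-q)^2$, and $A_k$ increases strictly to infinity. This gives the stated behavior of $t_k$. Isolating the square root in (1) and squaring gives
$$\big((1+q)A_{k+1}-A_k\big)^2=4qA_{k+1}^2+4A_{k+1}=4t_k^2A_{k+1}^2 .$$
Taking positive roots proves the first identity in (6). The second is the definition of $t_k$. The third follows from the first and $(t-q)^2=(t^2-q)+q\,\omega(t)$. Dividing the third identity by the second gives the formula for $E_{k+1}/E_k$. $\square$

*Proof of Lemma 2.* The ratios $\gamma_k/\delta_k$ are nonincreasing and lie in $[q,1]$. For $k<J$, we have $\beta_k/\gamma_k=1-q/t_k\in[\rho,1]$.

Put $P_k=\gamma_k\delta_k$ and $b_k=(t_k-q)(1-t_k)/t_k$. Then $b_k=1+q-t_k-q/t_k\le\rho^2$. Since $1-t_k\ge(1-q)/2\ge4\epsilon$, (8) gives
$$e^{-C\epsilon}b_kP_k\le P_{k+1}\le b_kP_k .$$
In particular, $\gamma_{k+1}^2\le t_kP_{k+1}\le\rho^2\gamma_k^2$.

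By (6), $A_k+1/t_k=b_kA_{k+1}$. Hence $A_kP_k+\delta_k^2\le e^{C\epsilon}A_{k+1}P_{k+1}$, and induction gives $\sum_{k<J}\delta_k^2\le e^{C\epsilon J}A_JP_J$. As $P_J=q\delta_J^2$,
$$\frac{R^2}{1+1/d}\le e^{C\epsilon J}(1+qA_J)\,\delta_J^2 .$$
The last claim follows because $\epsilon J\ge1/d$. $\square$

## Appendix B. Proof of Theorem 3

The method commutes with translations, so we may assume that $x_*=0$ and $\|z_0\|\le R$. All iterates have finite moments, since $p$ and $w$ are Lipschitz. Put $\omega_k=\omega(\hat t_k)$ and $\Phi_k=D(x_k,x_*)=\phi(x_k)-\phi(0)\ge0$. Define
$$B_0=1,\qquad B_{k+1}=\frac{B_k}{(1-q/\hat t_k)^2},\qquad M_k=\frac{qB_{k+1}}{\hat t_k^2}=\frac{qB_k}{(\hat t_k-q)^2},\qquad Q_k=\max_{j\le k}B_j\,\mathbb E\|z_j\|^2 .$$

For small $a$, we have $\hat t_k-q\ge s\rho/2$. The numbers $B_k$, $B_{k+1}$ and $M_k$ are then within constant factors of one another. For $k\ge1$, (6) gives $(t_k-q)^2/t_{k-1}^2=\omega(t_k)$, and $0<\omega(t_1)\le\omega(t_k)\le\rho^2$. Hence, for small $a$ and $k\ge1$,
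$$c\le\omega_k\le\rho^2+2\lambda\le1,\qquad\Big|\frac{M_{k-1}}{M_k}-\omega_k\Big|\le C\lambda,\qquad\frac{M_{k-1}}{M_k}\le\rho. \tag{17}$$

### B.1 The auxiliary sequences

The relation
$$qw_k=\hat t_kz_{k+1}-(\hat t_k-q)z_k \tag{18}$$
gives $B_{k+1}\mathbb E\|w_k\|^2\lesssim Q_{k+1}$. For $k\ge1$, (14) yields
$$p_k=\omega_kp_{k-1}+\eta(p_{k-1}-p_{k-2})+2(\hat t_k-q)z_k+qw_k+(1-q)(x_k-\bar x_k). \tag{19}$$

Let $\pi_k=(B_{k+1}\mathbb E\|p_k\|^2)^{1/2}$. We have $\omega_k\sqrt{B_{k+1}/B_k}\le\rho+C\lambda$ and $\mathbb E\|x_k-\bar x_k\|^2\le a^2\,\mathbb Er_k^2$. Applying the triangle inequality in $L^2$ to (19) and to the definition of $r_k$ gives
$$\pi_k\le(\rho+Ca)\max\{\pi_{k-1},\pi_{k-2}\}+C\sqrt{Q_{k+1}} .$$
Also, $\pi_{-1},\pi_0\lesssim\sqrt{Q_0}$. For $a$ small enough that $\rho+Ca\le(1+\rho)/2$, induction gives $\pi_k\lesssim\sqrt{Q_{k+1}}$. Identity (5) implies $\Phi_{k-1}\le\|p_{k-1}\|\|w_{k-1}\|$, and therefore
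$$B_k\,\mathbb Er_k^2+B_k\,\mathbb E\Phi_{k-1}\lesssim Q_k\qquad(k\ge1). \tag{20}$$

### B.2 One iteration

For $k\ge1$, expand
$$(\omega_k+\eta)D_{k-1,k}-\eta D_{k-2,k}+(1-\omega_k)D(x_*,x_k)$$
using (4), and substitute (19). The result is
$$(\omega_k+\eta)\Phi_{k-1}-\eta\Phi_{k-2}-\Phi_k-\langle w_k,2(\hat t_k-q)z_k+qw_k\rangle-(1-q)\langle w_k,x_k-\bar x_k\rangle .$$
By (18), the first inner product equals $(B_{k+1}\|z_{k+1}\|^2-B_k\|z_k\|^2)/M_k$. The second satisfies
$$|\mathbb E_k\langle w_k,x_k-\bar x_k\rangle|=|\mathbb E_k\langle w(x_k)-w(\bar x_k),x_k-\bar x_k\rangle|\le\frac{a^2r_k^2}{qd}.$$
Discarding the nonnegative term $(1-\omega_k)D(x_*,x_k)$ and using (20), we obtain
$$\begin{aligned}
B_{k+1}\mathbb E\|z_{k+1}\|^2-B_k\mathbb E\|z_k\|^2\le{}&M_k\,\mathbb E\big[(\omega_k+\eta)\Phi_{k-1}-\eta\Phi_{k-2}-\Phi_k\big]\\
&+M_k\,\mathbb E\big[\eta D_{k-2,k}-(\omega_k+\eta)D_{k-1,k}\big]+\frac{Ca^2}dQ_k .
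\end{aligned} \tag{21}$$
For $k=0$ we have $p_0=2(t_0-q)z_0+qw_0$. The same computation, applied to $D(x_*,x_0)\ge0$, gives
$$B_1\|z_1\|^2-\|z_0\|^2\le-M_0\Phi_0. \tag{22}$$

### B.3 Summation

Let $N\ge2$, and add (22) to the inequalities (21) for $1\le k\le N-1$.

*The terms $\Phi_j$.* For $0\le j\le N-3$, (17) bounds the coefficient of $\mathbb E\Phi_j$ by
$$-M_j+(\omega_{j+1}+\eta)M_{j+1}-\eta M_{j+2}\le M_{j+1}(C\lambda-s\eta).$$
This is nonpositive when $\lambda=c_1\eta$ with a sufficiently small constant $c_1\le1$. The coefficients of $\mathbb E\Phi_{-1}$ and $\mathbb E\Phi_{N-1}$ are negative. The coefficient of $\mathbb E\Phi_{N-2}$ is at most $C\eta M_{N-1}$, so by (20) that term contributes at most $C\eta Q_{N-1}$.

*The terms $D_{j,k}$.* For $k=1$, the two terms containing $\eta$ cancel because $x_{-1}=x_0$. For $k\ge2$, bound $\mathbb ED_{k-2,k}$ by Lemma 6. The total coefficient of each $\mathbb ED_{k-1,k}$, $1\le k\le N-1$, is then at most
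$$M_k\big(C\eta\,d\,a^{-3/2}-\omega_k\big).$$
By (17), this is nonpositive when $\eta=c_2a^{3/2}/d$ with a sufficiently small constant $c_2\le1$. By (20), the remaining terms from Lemma 6 contribute at most $C\sqrt a\,\eta\sum_{k<N}Q_k$.

The constants $c_1,c_2$ do not depend on $a$, and $a^2/d=\sqrt a\,\eta/c_2$. We conclude that
$$B_N\,\mathbb E\|z_N\|^2\le R^2+C\eta Q_N+C\sqrt a\,\eta\sum_{k<N}Q_k .$$
This also holds for $N=0$, and for $N=1$ by (22). The right-hand side is nondecreasing in $N$, so it bounds $Q_N$ as well. For small $a$ we have $C\eta\le1/2$, and the discrete Grönwall inequality gives
$$Q_N\le R^2\exp\big(2C\eta+2C\sqrt a\,\eta N\big).$$

Finally, the derivative of $\log(1-q/t)$ is at least $q$ on $(q,1]$. Lemma 1 therefore gives $B_N\ge(1+qA_N)e^{2q\lambda(N-1)}$, and so
$$\mathbb E\|z_N\|^2\le E_N^2\exp\big(2C\eta+2C\sqrt a\,\eta N-2qc_1\eta(N-1)\big).$$
Fix $a$ small enough for all the preceding requirements and for $2C\sqrt a\le qc_1$. Once $N$ exceeds a constant $N_0$, the exponent is at most $-qc_1\eta N/2$. Since $\eta=c_2a^{3/2}/d$, the theorem follows. $\square$

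## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[4] Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.

[5] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68:101590, 2022. arXiv:2101.09740.

[6] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.

[7] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

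[8] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[9] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[11] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[12] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199:557–594, 2023. arXiv:2101.09741.

[13] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[14] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2:49–54, 2018.

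[15] P. Vernimmen, F. Glineur, B. Goujaud, and A. Taylor. Limited-memory first-order methods: identification, reconstruction, H-duality and application to optimized methods. arXiv:2611.21611, 2026.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
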